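# Supermemory methods for nonmonotone Lipschitz equations whose secant angles stay away from 180°

Claude

*Autonomous unpublished manuscript*

**Abstract** A map $F$ is monotone when the angle between $F(x)-F(y)$ and $x-y$ never exceeds $90^\circ$. We show that, for unconstrained Lipschitz equations, methods with memory can handle any angle bound below $180^\circ$. Let $F$ be $L$-Lipschitz, have a zero within distance $R$ of the starting point, and have angles at most $\pi-\theta$. For fixed $\theta\in(0,\pi/2]$, a matrix-free method storing $O(\log^2(LR/\epsilon))$ vectors reaches residual $\epsilon$ in a number of evaluations that is polynomial in $LR/\epsilon$ and independent of the dimension. Its exponent is within a factor $\sqrt2$ of the best possible for deterministic methods. It attains the optimal exponent $\pi/(2\theta)$ for maps that become monotone after unknown strongly monotone Lipschitz changes of coordinates of total angle $\pi/2-\theta$. We also classify the uniformly bi-Lipschitz classes that are defined by quadratic two-point inequalities and contain the identity. Such a class has dimension-free deterministic complexity if and only if it contains no negative multiple of the identity. Finally, for any angle bound above $90^\circ$, no deterministic method is polynomial in the dimension and $\log(LR/\epsilon)$.

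**Keywords** Nonmonotone equations · Supermemory method · Derivative-free method · Evaluation complexity

**Mathematics Subject Classification** 65H10 · 47J25 · 65Y20 · 90C60

## 1 Introduction

We study the equation

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz and only its values are available. The norm is Euclidean, $F_k$ stands for $F(x_k)$, and arithmetic is exact. For two points $x,y$ we write $\Delta x=x-y$ and $\Delta F=F(x)-F(y)$. Our main hypothesis is

$$\Delta F^T\Delta x\ge-\cos\theta\,\|\Delta F\|\,\|\Delta x\|,\qquad\forall x,y, \tag{1.2}$$

where $0<\theta\le\pi/2$. It says that the angle between $\Delta F$ and $\Delta x$ is at most $\pi-\theta$. Monotonicity is the case $\theta=\pi/2$.

Condition (1.2) holds when a monotone equation is observed in distorted coordinates. Let $S,T:\mathbb R^n\to\mathbb R^n$ be 1-Lipschitz and strongly monotone with moduli $\cos\alpha_1,\cos\alpha_2$, where $\alpha_1,\alpha_2\ge0$. Suppose that

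$$\big(T(F(x))-T(F(y))\big)^T\big(S(x)-S(y)\big)\ge0\quad\forall x,y,\qquad \alpha_1+\alpha_2=\frac\pi2-\theta. \tag{1.3}$$

The triangle inequality for angles gives (1.2). The maps $S,T$ may be nonlinear, and the method does not know them. One example is a positive definite, possibly nonsymmetric, matrix times a monotone map. Another is the natural map $x-P_C[x-G(x)]$ of a variational inequality with monotone Lipschitz $G$, for which $T=I$ and $S$ is a multiple of $I+G$.

For monotone equations, the projection scheme of Solodov and Svaiter (1999) has led to many matrix-free methods, and anchoring gives the optimal bound $O(LR/\epsilon)$ (Yoon and Ryu 2021). Ou and Liu (2017) combined the projection scheme with supermemory directions, expecting several past steps to be more useful than one. They also noted that monotonicity is more than their proof needs. Their convergence theorems, however, are the same with or without memory.

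The standard nonmonotone extensions assume $\Delta F^T\Delta x\ge-\rho\|\Delta F\|^2$, or its one-point version at a solution (Diakonikolas et al. 2021). The range $\rho L<1$ was reached by Alacaoglu et al. (2024). In that range the two-point condition implies (1.2). It is much more restrictive, because its angle bound returns to $90^\circ$ as $\|\Delta F\|/\|\Delta x\|\to0$. For linear equations, potential theory explains when polynomial iterations handle a spectrum extending into the left half-plane; see Nevanlinna (1993), Driscoll et al. (1998) and Azizian et al. (2020). Those spectral arguments give no global result for nonlinear maps. An infinitesimal form of (1.2) was studied by Kovalev and Onninen (2011) in connection with invertibility.

We prove the following results, with $K=LR/\epsilon$.

1. Under (1.3), with $\theta$ fixed, the dimension-free deterministic complexity is $K^{\pi/(2\theta)}$ up to logarithmic factors. Under (1.2) alone, the exponent lies between $\pi/(2\theta)$ and $\pi/(2\arccos\sqrt{\cos\theta})\le\sqrt2\,\pi/(2\theta)$ (Theorems 4.4 and 5.3).
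2. Consider a uniformly bi-Lipschitz class that is defined by quadratic two-point inequalities and contains a positive multiple of the identity. The maps $-\lambda I$ are the only obstruction to a dimension-free bound. An explicit integral $H$ governs the cost per digit, which for $H\ge10$ lies between constant multiples of $e^{H/2}$ and $e^{4H}$ (Theorems 3.3 and 5.2).
3. Two properties of monotone equations are lost for every $\theta<\pi/2$. Deterministic methods cannot be polynomial in $n$ and $\log K$ (Theorem 5.4), and one halfspace constraint can make their cost exponential in $n$ (Proposition 5.5).

Section 2 states a first algorithm and Sect. 3 analyzes it. Section 4 gives a second choice of memory, which yields the exponents above. Section 5 contains the lower bounds, and Sect. 6 concludes.

## 2 Supermemory algorithm

We first describe the problem classes. A set $Q\subset\mathbb R^3$ defines the class of all maps, in all dimensions, with

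$$a\|\Delta F\|^2+b\,\Delta F^T\Delta x+c\|\Delta x\|^2\ge0,\qquad\forall x,y,\quad\forall(a,b,c)\in Q. \tag{2.1}$$

Lipschitz continuity, strong monotonicity and cocoercivity have this form. So does (1.2), with the triples $(s^{-1}\cos\theta,\,2,\,s\cos\theta)$, $s>0$. Following the scaled relative graph construction of Ryu et al. (2022), put

$$\Omega=\{z\in\mathbb C:\ a|z|^2+b\operatorname{Re}z+c\ge0\ \ \forall(a,b,c)\in Q\}.$$

We call the class *regular* if $\Omega$ is bounded, $0\notin\Omega$, and $\Omega$ contains a positive real number. For a regular class define

$$L=\max_{z\in\Omega}|z|,\qquad\omega(\lambda)=\operatorname{dist}(-\lambda,\Omega),\qquad H=\int_0^{2L}\frac{d\lambda}{\omega(\lambda)}. \tag{2.2}$$

Since $\omega$ is 1-Lipschitz, $H$ is finite exactly when $\Omega$ contains no negative number. Equivalently, the class contains no negative multiple of the identity.

For $x\ne y$, let $z$ have modulus $\|\Delta F\|/\|\Delta x\|$ and argument equal to the angle between $\Delta F$ and $\Delta x$. Then $z\in\Omega$ and $\|\Delta F+\lambda\Delta x\|=|z+\lambda|\,\|\Delta x\|$. Hence

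$$\|\Delta F+\lambda\Delta x\|\ge\omega(\lambda)\|\Delta x\|,\qquad\forall x,y. \tag{2.3}$$

We also use an elementary fact, valid in any real Hilbert space for $0<\theta\le\pi/2$:

$$\langle a,b\rangle\ge-\cos\theta\,\|a\|\|b\|\quad\Longrightarrow\quad\|a+b\|\ge\sin\theta\,\max\{\|a\|,\|b\|\}. \tag{2.4}$$

It follows by completing a square. In particular, (1.2) implies (2.3) with $\omega(\lambda)=\lambda\sin\theta$.

The algorithm remembers one past iterate on each of $m$ time scales. Let $k(j)$ be the largest multiple of $3^{j-1}$ that does not exceed $k$.

**Algorithm 2.1**

**Step 0** Take $x_0$, a number $\lambda_*\in[0,8L)$, and a positive continuous function $\omega$ on $[\lambda_*,8L]$. Put $\lambda_0=8L$ and
$$\lambda_j=\max\{\lambda_*,\ \lambda_{j-1}-\omega(\lambda_{j-1})/3\},\qquad\delta_j=\lambda_{j-1}-\lambda_j,$$
up to the first index $m$ with $\lambda_m=\lambda_*$. Put $k=0$.

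**Step 1** Evaluate $F_k$ and form
$$d_k=-F_k+\lambda_*(x_0-x_k)+\sum_{j=1}^m\delta_j\,(x_{k(j)}-x_k). \tag{2.5}$$

**Step 2** Put $x_{k+1}=x_k+d_k/(8L)$, increase $k$ by one, and return to Step 1.

*Remark 2.1* The method stores $m+O(1)$ vectors. It is a single-loop form of nested continuation in the shift $\lambda$. Nested contraction iterations were used for monotone equations by Gaponenko (1986). The point here is that three inner passes suffice at every level, with no monotonicity.

*Remark 2.2* Two familiar kinds of method fail as soon as $\theta<\pi/2$. Identify $\mathbb R^2$ with $\mathbb C$, and let $F(x)=zx$ with $|\arg z|\le\pi-\theta$.

First take $z=se^{i(\pi-\theta)}$ with $0<s<\frac23\cos\theta$. The first algorithm of Ou and Liu (2017) moves from $x_k$ along a nonnegative multiple of $-F(y_k)$, where $\|y_k-x_k\|\le\frac32s\|x_k\|$. Then $F(y_k)^Tx_k<0$ for $x_k\neq0$, so $\|x_k\|$ never decreases.

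Next consider $x_{k+1}=x_k+d_k$ with $d_k=\sum_{i=1}^ma_id_{k-i}-\sum_{i=0}^mb_iF_{k-i}$, where the coefficients are constant and $\sum b_i\ne0$. The sequence $\zeta^k$ satisfies this recursion when $z=r(\zeta)$, for a nonconstant rational function $r$ with $r(1)=0$. As $\zeta\to1$ with $|\zeta|>1$, the limiting arguments of $r(\zeta)$ fill an interval of length at least $\pi>2\theta$. So the recursion is unstable for admissible values of $z$ of arbitrarily small modulus.

## 3 Convergence analysis

We make two assumptions.

**A1** The map $F$ is $L$-Lipschitz on $\mathbb R^n$.

**A2** Inequality (2.3) holds for $\lambda\in[\lambda_*,8L]$, with the function $\omega$ of Step 0.

For $0\le j\le m$ and $k$ a multiple of $3^j$, define

$$G_{j,k}(x)=F(x)+\lambda_*(x-x_0)+\sum_{i>j}\delta_i\,(x-x_{k(i)}).$$

This map differs from $F+\lambda_jI$ by a constant.

**Lemma 3.1** *Under* A1 *and* A2, *we have $\|G_{j,k}(x_{k+3^j})\|\le\frac18\|G_{j,k}(x_k)\|$.*

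*Proof* We use induction on $j$. For $j=0$ we have $d_k=-G_{0,k}(x_k)$, so $G_{0,k}(x_{k+1})=F_{k+1}-F_k$. By A1 this vector has norm at most $\|d_k\|/8$.

Let $j\ge1$, let $l\in\{k,\,k+3^{j-1},\,k+2\cdot3^{j-1}\}$, and put $l'=l+3^{j-1}$. Then $l(j)=l$ and $l(i)=k(i)$ for $i>j$. Therefore

$$G_{j-1,l}(x)=G_{j,k}(x)+\delta_j(x-x_l).$$

Put $r=G_{j,k}(x_l)=G_{j-1,l}(x_l)$ and $r'=G_{j-1,l}(x_{l'})$. The induction hypothesis gives $\|r'\|\le\|r\|/8$. By A2,

$$\omega(\lambda_{j-1})\|x_{l'}-x_l\|\le\|r'-r\|\le\tfrac98\|r\|.$$

Since $\delta_j\le\omega(\lambda_{j-1})/3$,

$$\|G_{j,k}(x_{l'})\|\le\|r'\|+\delta_j\|x_{l'}-x_l\|\le\big(\tfrac18+\tfrac38\big)\|r\|=\tfrac12\|r\|.$$

Applying this to the three values of $l$ proves the lemma. ∎

**Corollary 3.2** *Under* A1 *and* A2, *the map $G(x)=F(x)+\lambda_*(x-x_0)$ has a unique zero. The points $x_{i3^m}$ converge to it, and $\|G(x_{i3^m})\|\le8^{-i}\|F_0\|$.*

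*Proof* The estimate is Lemma 3.1 with $j=m$. By A2 at $\lambda_*$, the sequence is Cauchy and $G$ is injective. ∎

**Theorem 3.3** *Let $F$ belong to a regular class with $H<\infty$, and let $0<\epsilon<1$. Then $F$ has a unique zero. Algorithm 2.1, with $\lambda_*=0$ and $\omega$ from (2.2), has $m\le4H+8$. It produces a point with $\|F(x)\|\le\epsilon\|F_0\|$ after at most*

$$3\cdot7^4\,e^{4H}\,\lceil\log_8(1/\epsilon)\rceil$$

*evaluations, in every dimension.*

*Proof* Let $1\le j<m$. Since $\omega$ is 1-Lipschitz and $\delta_j=\omega(\lambda_{j-1})/3$,

$$\int_{\lambda_j}^{\lambda_{j-1}}\frac{d\lambda}{\omega(\lambda)}\ge\int_0^{\delta_j}\frac{ds}{3\delta_j+s}=\ln\frac43.$$

Also $\omega(\lambda)\ge\lambda-L$, so the integral of $1/\omega$ over $[2L,8L]$ is at most $\ln7$. Thus $(m-1)\ln\frac43\le H+\ln7$. This gives $m\le4H+8$. Because $\ln3<4\ln\frac43$, it also gives $3^m\le3\cdot7^4e^{4H}$. Now apply Corollary 3.2. ∎

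In a regular class, a closed convex constraint $x\in X$ that contains the zero $x^*$ causes no difficulty. Indeed,
$$\|F(P_X[x])\|\le L\|x-x^*\|\le L\|F(x)\|/\omega(0).$$

## 4 Further discussion

Under (1.2), a different choice of memory gives a much better exponent than Algorithm 2.1. We keep A1 and replace A2 by the following assumption. It requires neither uniqueness of the zero nor a lower Lipschitz bound.

**A3** Condition (1.2) holds, and $F$ has a zero $x^*$ with $\|x_0-x^*\|\le R$.

Put

$$\theta_*=\begin{cases}\theta,&\text{if (1.3) is known to hold},\\ \arccos\sqrt{\cos\theta},&\text{otherwise.}\end{cases} \tag{4.1}$$

The Taylor series of $-\ln\cos\theta$ in $\theta^2$ has nonnegative coefficients. Hence $\cos^2(\theta/\sqrt2)\ge\cos\theta$, and so $\theta_*\ge\theta/\sqrt2$.

Let $K=LR/\epsilon\ge3$. Define $\gamma,\beta,h,q,\eta$ by

$$\gamma=\frac{\theta_*}{2\ln K},\quad\beta=\frac{2(\theta_*-\gamma)}\pi,\quad h=\frac{\sin\gamma}{6L},\quad(1-q)^\beta=\frac{\sin\gamma\,\sin\theta}{24K},\quad\eta=\frac{(1-q)\sin\gamma}{16}. \tag{4.2}$$

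Then $0<\beta<1$ and $1/2\le q<1$.

The memory will approximate a fractional difference of order $\beta$. Such differences, and the wide stability sectors of linear fractional systems, are classical (Lubich 1986; Matignon 1996). We compress the memory by dyadic Gaussian quadrature, as in Li (2010).

**Lemma 4.1** *There are nodes $\xi_l\in(0,1)$ and weights $w_l>0$, $l=1,\dots,M$, with $M=O(\ln^2(1/\eta))$, such that*

$$\psi(t)=1-\sum_{l=1}^M\frac{w_l\,qt}{1-\xi_l\,qt}\qquad\text{satisfies}\qquad|\psi(t)-(1-qt)^\beta|\le\eta\quad\text{for }|t|\le q^{-1/2}. \tag{4.3}$$

*Proof* Comparing Taylor coefficients by the beta integral gives

$$1-(1-qt)^\beta=\int_0^1\frac{qt}{1-\xi qt}\,d\mu(\xi),\qquad d\mu=\frac{\sin\pi\beta}\pi\Big(\frac{1-\xi}\xi\Big)^\beta d\xi.$$

The measure $\mu$ has mass $\beta<1$. Split $[0,1]$ at the points $1-2^{-j}$, $1\le j\le\lceil\log_2(2/(1-q))\rceil$. We have $q^{-1/2}-1\ge(1-q)/2$. So every resulting interval, with center $c$ and half-length $r$, satisfies $q^{-1/2}-c\ge3r$.

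For $t\ne0$ the integrand is $1/(\xi_0-\xi)$, where $\xi_0=1/(qt)$ has modulus at least $q^{-1/2}$. On each interval, its Taylor polynomial of degree $2p-1$ at $c$ has error at most $2\cdot9^{-p}/(1-q)$. The $p$-point Gaussian rule for $\mu$ on that interval has positive weights and is exact in this degree. The total error is therefore at most $4\cdot9^{-p}/(1-q)$, so $p=O(\ln(1/\eta))$ suffices. ∎

**Algorithm 4.1**

**Step 0** From $L,R,\theta,\epsilon$, compute (4.1), (4.2), and the nodes and weights of Lemma 4.1. Put $p_{-1}^l=0$ for all $l$, and $k=0$.

**Step 1** Evaluate $F_k$. Stop if $\|F_k\|\le\epsilon$.

**Step 2** Update the memory by $p_k^l=q(x_k-x_0)+q\xi_l\,p_{k-1}^l$, $l=1,\dots,M$.

**Step 3** Put $x_{k+1}=x_0+\sum_lw_lp_k^l-hF_k$, increase $k$ by one, and return to Step 1.

As an identity of formal power series, the recursion reads

$$\psi(t)\sum_{k\ge0}(x_k-x_0)t^k=-ht\sum_{k\ge0}F_kt^k. \tag{4.4}$$

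Put $\lambda=\psi(1)/h$. By (4.2) and (4.3), $0<\lambda\le\epsilon\sin\theta/(2R)<L$. Corollary 3.2, applied with $\omega(s)=s\sin\theta$, gives a point $\bar x$ with $F(\bar x)=\lambda(x_0-\bar x)$. Apply (2.4) to $F(\bar x)$ and $\lambda(\bar x-x^*)$, whose sum is $\lambda(x_0-x^*)$. We obtain

$$\|F(\bar x)\|\le\frac{\lambda R}{\sin\theta}\le\frac\epsilon2,\qquad\|x_0-\bar x\|\le\frac R{\sin\theta}. \tag{4.5}$$

To prove that $x_k\to\bar x$, we estimate whole trajectories. Multipliers and continuation arguments of this kind come from control theory (Zames and Falb 1968; Megretski and Rantzer 1997). For angle arguments in that setting, see Chaffey et al. (2023). The step that takes us past $90^\circ$ is to measure iterates and residuals in two different fractional norms.

Let $\ell^2_q$ be the space of two-sided sequences in $\mathbb R^n$ with inner product $\langle u,v\rangle=\sum_kq^{-k}u_k^Tv_k$ and finite norm $\|u\|_q$. The map $u\mapsto\sum u_kt^k$ is an isometry into $L^2$ of the circle $|t|=q^{-1/2}$. The shift $(Zu)_k=u_{k-1}$ corresponds to multiplication by $t$. On this circle,

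$$\operatorname{Re}(1-qt)>0,\qquad\frac{1-q}2\le|1-qt|\le2,\qquad|1-qt|^2=q|1-t|^2. \tag{4.6}$$

Let $\Lambda$ be multiplication by $|1-qt|^2$. Explicitly,

$$\Lambda=(1+q)(I-P),\qquad(Pu)_k=\frac{qu_{k-1}+u_{k+1}}{1+q}.$$

The matrix $P$ is stochastic and self-adjoint in $\ell^2_q$. By the Neumann series, so is $P_\tau=\tau(\tau I+\Lambda)^{-1}$ for each $\tau>0$. Therefore

$$\mathcal E_\tau(u,v):=\langle(I-P_\tau)u,v\rangle=\sum_{k<l}q^{-k}P_\tau(k,l)\,(u_k-u_l)^T(v_k-v_l), \tag{4.7}$$

and all the weights in this sum are nonnegative. The scalar integral formula for a fractional power gives

$$\langle\Lambda^su,v\rangle=\frac{\sin\pi s}\pi\int_0^\infty\tau^{s-1}\mathcal E_\tau(u,v)\,d\tau,\qquad0<s<1. \tag{4.8}$$

Consequently, every quadratic two-point inequality carries over to the forms $\langle\Lambda^s\cdot,\cdot\rangle$.

For $u\in\ell^2_q$, define $y=y(u)\in\ell^2_q$ by $y_k=F(\bar x+u_k)-F(\bar x)$. Put

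$$s_\pm=\frac{1\pm\beta}2,\qquad a=\Lambda^{s_+/2}u,\qquad b=\Lambda^{s_-/2}y.$$

**Lemma 4.2** *For every $u\in\ell^2_q$, we have $\langle a,b\rangle\ge-\cos\theta_*\,\|a\|_q\|b\|_q$.*

*Proof* We may assume $y\ne0$. Suppose first that $\theta_*=\arccos\sqrt{\cos\theta}$. By (1.2), (4.7) and the Cauchy–Schwarz inequality,

$$\mathcal E_\tau(u,y)\ge-\cos\theta\,\mathcal E_\tau(u,u)^{1/2}\mathcal E_\tau(y,y)^{1/2}.$$

Insert this in (4.8) with $s=1/2$, and apply the Cauchy–Schwarz inequality in $\tau$. Since $\sin\pi s_\pm=\cos(\pi\beta/2)$, we get

$$\langle a,b\rangle=\langle\Lambda^{1/2}u,y\rangle\ge-\frac{\cos\theta}{\cos(\pi\beta/2)}\,\|a\|_q\|b\|_q.$$

The claim follows from $\cos\theta=\cos^2\theta_*$ and $\pi\beta/2<\theta_*$.

Now suppose that (1.3) holds and $\theta_*=\theta$. Put

$$\tilde u_k=S(\bar x+u_k)-S(\bar x),\qquad\tilde y_k=T(F(\bar x+u_k))-T(F(\bar x)),$$

and let $\tilde a=\Lambda^{s_+/2}\tilde u$ and $\tilde b=\Lambda^{s_-/2}\tilde y$. Formula (4.8) at $s_+$ gives $\langle\tilde a,a\rangle\ge\cos\alpha_1\|a\|_q^2$ and $\|\tilde a\|_q\le\|a\|_q$. So the angle between $a$ and $\tilde a$ is at most $\alpha_1$. In the same way, (4.8) at $s_-$ bounds the angle between $b$ and $\tilde b$ by $\alpha_2$. Finally, (1.3) and (4.8) at $1/2$ give $\langle\tilde a,\tilde b\rangle\ge0$. The three angles add up to at most $\pi-\theta$. ∎

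**Lemma 4.3** *Let $e\in\ell^2_q$ vanish at negative indices. The equation $\psi(Z)u+hZy(u)=e$ has a unique solution that vanishes at negative indices. This solution belongs to $\ell^2_q$, and $\|u\|_q\le\|e\|_q/\eta$.*

*Proof* We first show that

$$\|\psi(Z)u+\sigma hZy(u)\|_q\ge\eta\|u\|_q,\qquad\forall u\in\ell^2_q,\ \sigma\in[0,1]. \tag{4.9}$$

Put $D=(I-qZ)^\beta$ and $a'=\Lambda^{s_-/2}Du$. By (4.6), $a'$ is obtained from $a$ by a multiplier of modulus one whose argument lies in $[-\pi\beta/2,\pi\beta/2]$. Thus $\|a'\|_q=\|a\|_q$, and the angle between $a$ and $a'$ is at most $\pi\beta/2=\theta_*-\gamma$. Lemma 4.2 and (2.4) yield

$$\|a'+\sigma hb\|_q\ge\sin\gamma\,\|a\|_q.$$

By (4.6), followed by A1 and (4.8),

$$\|(I-Z)b\|_q=q^{-1/2}\|\Lambda^{(1+s_-)/2}y\|_q\le2\sqrt2\,\|\Lambda^{s_+/2}y\|_q\le3L\|a\|_q.$$

Since $3hL=\frac12\sin\gamma$, it follows that

$$2\|Du+\sigma hZy\|_q\ge\|a'+\sigma hZb\|_q\ge\frac{\sin\gamma}2\|a\|_q\ge\frac{(1-q)\sin\gamma}4\|u\|_q=4\eta\|u\|_q.$$

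By (4.3), the operator $\psi(Z)-D$ has norm at most $\eta$. This proves (4.9).

Because $\psi(0)=1$, the equation $\psi(Z)u+\sigma hZy(u)=e$ determines $u_k$ recursively from $e_0,\dots,e_k$. Call $\sigma$ *good* if its solution lies in $\ell^2_q$ for every $e$ as in the statement. The value $0$ is good, since (4.3) shows that $\psi$ has no zero in $|t|\le q^{-1/2}$.

Let $\sigma$ be good, and let $\Pi_N$ set all entries after index $N$ to zero. Apply (4.9) to the solution with right side $\Pi_Ne$, which agrees with $u$ up to index $N$. This gives $\eta\|\Pi_Nu\|_q\le\|\Pi_Ne\|_q$ for every right side that vanishes at negative indices.

A solution for the parameter $\sigma'$ solves the equation for $\sigma$ with right side $e+(\sigma-\sigma')hZy$. Hence it satisfies

$$\eta\|\Pi_Nu\|_q\le\|e\|_q+\sqrt2\,hL\,|\sigma-\sigma'|\,\|\Pi_Nu\|_q.$$

So $\sigma'\in[0,1]$ is good whenever $\sqrt2\,hL|\sigma-\sigma'|\le\eta/2$. After finitely many such steps, $1$ is good, and (4.9) gives the bound. ∎

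**Theorem 4.4** *Assume* A1 *and* A3. *Let $K=LR/\epsilon\ge3$ and $\nu_*=\pi/(2\theta_*)$. Algorithm 4.1 stops with $\|F_k\|\le\epsilon$ after*

$$O\big(K^{\nu_*}(\ln K)^{\nu_*+1}\big)$$

*evaluations, and stores $O(\ln^2K)$ vectors. The constants depend only on $\theta$. We always have $\nu_*\le\sqrt2\,\pi/(2\theta)$, and under (1.3) we may take $\nu_*=\pi/(2\theta)$.*

*Proof* Ignore the stopping test. Put $u_k=x_k-\bar x$ for $k\ge0$, and $u_k=0$ for $k<0$. By (4.4) and $hF(\bar x)=\psi(1)u_0$, this sequence solves the equation of Lemma 4.3 with

$$\sum_ke_kt^k=\frac{\psi(t)-\psi(1)t}{1-t}\,u_0.$$

The singularity at $t=1$ is removable. On $|t|=q^{-1/2}$ the numerator has modulus at most $4$, and the denominator has modulus at least $(1-q)/2$. Thus $\|e\|_q\le8\|u_0\|/(1-q)$. Using $\|u_k\|\le q^{k/2}\|u\|_q$, Lemma 4.3 and (4.5), we obtain

$$\|F_k\|\le\frac\epsilon2+\frac{8LR\,q^{k/2}}{\eta(1-q)\sin\theta}.$$

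The right side is at most $\epsilon$ once

$$k\ge\frac2{1-q}\ln\frac{16K}{\eta(1-q)\sin\theta}.$$

By (4.2), $1/\beta\le\nu_*(1+1/\ln K)$ and $(1-q)^{-\beta}=O(K\ln K)$. Therefore $(1-q)^{-1}=O((K\ln K)^{\nu_*})$ and $\ln(1/\eta)=O(\ln K)$. Both bounds follow. ∎

## 5 Lower bounds

In this section a method is any deterministic rule that chooses its queries and its output from earlier values of $F$. Its memory and arithmetic are unrestricted, and it starts at $x_0=0$. The first lemma adapts the rotation argument of Nemirovsky (1992).

**Lemma 5.1** *Let $\Omega\subset\mathbb C$ be infinite, compact and symmetric about the real axis. Let $w(z)$ be either $1$ or $z$, and put*

$$E=\inf\Big\{\max_\Omega|wp|:\ p\text{ a real polynomial},\ \deg p\le2N+2,\ p(0)=1\Big\}.$$

*There is a dimension in which the following holds. For every method using $N$ evaluations, there are a real normal matrix $A$ with spectrum in $\Omega$ and a unit vector $v$ such that the output on $F(x)=Ax-w(A)v$ has residual at least $E/2$.*

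*Proof* By the minimax theorem, some probability measure $\mu$ on $\Omega$ satisfies $\int|wp|^2d\mu\ge E^2$ for all admissible $p$. By Carathéodory's theorem and symmetrization, we may take it finitely supported and symmetric. Average it with a uniform symmetric measure on at least $2N+3$ nonzero points of $\Omega$. This loses at most a factor two.

Choose a real block diagonal normal matrix $A$, whose spectrum is the support of $\mu$, and a unit vector $v$ with $\|f(A)v\|^2=\int|f|^2d\mu$ for all real polynomials $f$. Put $b=w(A)v$. The spaces $\mathcal K_j=\operatorname{span}\{b,\dots,A^{j-1}b\}$ have dimension $j$ for $j\le2N+3$.

Count the output as query $N+1$. Suppose that the first $i$ queries lie in $\mathcal K_{2i}$. There is an orthogonal $V$ that fixes $\mathcal K_{2i+1}$ pointwise and for which the next query lies in $V\mathcal K_{2i+2}$. Replace $(A,v)$ by $(VAV^T,Vv)$. This changes neither $b$ nor any earlier answer, and it replaces $\mathcal K_j$ by $V\mathcal K_j$.

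By induction, the output lies in $\mathcal K_{2N+2}$. Its residual is then $\|p(A)w(A)v\|\ge E/2$ for an admissible $p$. ∎

For a regular class, let $N(\epsilon)$ be the least number of evaluations with which a method guarantees $\|F(x)\|\le\epsilon\|F_0\|$ on the whole class, in all dimensions.

**Theorem 5.2** *Consider a regular class, and let $0<\epsilon\le1/4$. Then $N(\epsilon)$ is finite if and only if the class contains no negative multiple of the identity. If $10\le H<\infty$, then*

$$c\,e^{H/2}\ln(1/\epsilon)\le N(\epsilon)+1\le C\,e^{4H}\ln(1/\epsilon),$$

*where $c,C>0$ are absolute constants.*

*Proof* Sufficiency and the upper bound follow from Theorem 3.3.

The map $z\mapsto(\operatorname{Re}z,|z|^2)$ takes the closed upper half of $\Omega$ homeomorphically onto a convex set. Since $\Omega$ meets the real axis, it is connected. If it contains a negative number as well as a positive one, the same convexity shows that it contains the circle having them as ends of a diameter. This circle surrounds $0$. The maximum principle gives $E\ge1$ in Lemma 5.1, with $w=1$ and any $N$. Hence $N(\epsilon)=\infty$.

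Now let $10\le H<\infty$. We have $\operatorname{diam}\Omega\ge L/2$. Otherwise all points of $\Omega$ would have positive real part and modulus above $L/2$, which would give $H\le4$.

Let $\mathcal D$ be the component containing $\infty$ of the complement of $\Omega$ in the Riemann sphere. It is simply connected. By symmetry, $[-\infty,0]$ is a geodesic segment for its hyperbolic metric $\varrho(z)|dz|$ of curvature $-1$.

By Koebe's estimate, the hyperbolic density of a simply connected plane domain is at least $1/(2\operatorname{dist}(\cdot,\text{boundary}))$; see Garnett and Marshall (2005). Take $z=-\lambda$, a nearest point $z_1\in\Omega$, and $z_2\in\Omega$ with $d=|z_1-z_2|\ge L/4$. Applying the estimate after the map $\zeta\mapsto1/(\zeta-z_2)$ gives

$$\varrho(z)\ge\frac d{2|z-z_1||z-z_2|}\ge\frac d{2\omega(\lambda)(\omega(\lambda)+d)}\ge\frac1{2\omega(\lambda)}-\frac2L.$$

Let $\Phi$ map the unit disc conformally onto $\mathcal D$, with $\Phi(0)=\infty$ and $\Phi(r)=0$, $0<r<1$. Integration over $[0,2L]$ yields $\ln\frac{1+r}{1-r}\ge H/2-4\ge1$. Hence $\ln(1/r)\le3e^{4-H/2}$.

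For admissible $p$, the function $\zeta^{2N+2}p(\Phi(\zeta))$ is holomorphic in the disc. The maximum principle gives $E\ge r^{2N+2}$. By Lemma 5.1, a successful method needs $r^{2N+2}\le2\epsilon$, which proves the lower bound. ∎

**Theorem 5.3** *Let $\alpha_1,\alpha_2\ge0$ and $\theta=\pi/2-\alpha_1-\alpha_2>0$. For each $N$ there is a dimension in which every method using $N$ evaluations has residual at least*

$$\frac{LR}{41}\,(2N+3)^{-2\theta/\pi}$$

*on some affine map satisfying* A1, A3 *and (1.3). Thus a dimension-free method needs $\Omega(K^{\pi/(2\theta)})$ evaluations as $K\to\infty$.*

*Proof* By scaling, take $L=R=1$. Put $\nu=\pi/(2\theta)$ and $k=2N+3$. We apply Lemma 5.1 with $w(z)=z$ and the sector $\Omega=\{|z|\le1,\ |\arg z|\le\pi-\theta\}$.

Let $f(z)=zp(z)$ and $B=\max_\Omega|f|$. Bernstein's growth estimate for a polynomial bounded on $[0,1]$ gives $|f|\le(3+\sqrt{10})^kB\le e^{2k}B$ on the unit disc.

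The map $z\mapsto(-z)^\nu$ takes the part of the disc outside $\Omega$ onto a half-disc. In that part, the harmonic measure of the circular arc at a point of modulus $t$ is therefore at most $\frac4\pi\arctan t^\nu$. The two-constants theorem gives $|f|\le Be^{3kt^\nu}$ on $|z|=t$. Since $f'(0)=1$, Cauchy's estimate gives $t\le Be^{3kt^\nu}$. Taking $t=k^{-1/\nu}$, we obtain $E\ge e^{-3}k^{-1/\nu}$.

It remains to check the assumptions for $F(x)=A(x-v)$. It is 1-Lipschitz and vanishes at the unit vector $v$. On an invariant plane where $A$ rotates by $\varphi$, let $S$ rotate by $\varphi\alpha_1/(\pi-\theta)$ and $T$ by $-\varphi\alpha_2/(\pi-\theta)$. On real eigenspaces let both be the identity. These maps have the required moduli, and $S^TTA$ rotates each plane by at most $\pi/2$. Thus (1.3) holds. ∎

Letting $\theta\to0$ shows that no dimension-free convergence rate exists when the total distortion $\alpha_1+\alpha_2$ reaches $\pi/2$.

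The preceding examples have large dimension. In moderate dimension, cutting-plane methods solve monotone equations with a number of evaluations polynomial in $n$ and $\ln K$ (Nemirovski et al. 2010; Anagnostides et al. 2025). The next theorem shows that this fails for every angle bound above $90^\circ$. Superscripts denote coordinates.

**Theorem 5.4** *Let $\theta=\pi/2-\delta$ with $0<\delta<\pi/2$, and put $\kappa=\delta/(400\sqrt n)$. On maps of $\mathbb R^n$ satisfying* A1 *and* A3 *with $L=3$ and $R=2$, every method needs at least $2^n-1$ evaluations in the worst case to reach residual $\kappa^{4n}$.*

*Proof* Put

$$A_j=\kappa^{2(n-j)},\qquad\ell_j=2A_j/\kappa,\qquad\mu_j=(\kappa^3/2)^{j-1},\qquad\tau_j=\mu_jA_j/\kappa.$$

Then $\kappa<1/200$ and $\tau_{j+1}=\mu_jA_j/2=\kappa\tau_j/2$. Given $\kappa$-Lipschitz functions $f_j:\mathbb R^n\to[-A_j,A_j]$, define successively, for $j=1,\dots,n$,

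$$g_j(x)=\max\Big\{0,\ 1-\frac{\|(F^1(x),\dots,F^{j-1}(x))\|}{\tau_j}\Big\},\qquad F^j(x)=\mu_j\big(x^j-g_j(x)f_j(x)\big).$$

*The assumptions hold.* Write $\Delta(g_jf_j)=g_j(x)\Delta f_j+f_j(y)\Delta g_j$. This gives

$$\Delta F+e'=\operatorname{diag}(\mu_j)(\Delta x-e),\qquad\|e\|\le\sqrt n\,\kappa\|\Delta x\|,\quad\|e'\|\le\sqrt n\,\kappa\|\Delta F\|.$$

We have $\sqrt n\,\kappa\le\min\{1/2,\sin(\delta/2)\}$. So $F$ is 3-Lipschitz, and its angles are at most $\pi/2+\delta$. The contraction $(f_1,\dots,f_n)$ has a fixed point of norm at most $2$. By induction on $j$, every $F^j$ vanishes there.

*The adversary.* Say that $x$ has *depth $j$* if $\|(F^1(x),\dots,F^j(x))\|<\tau_{j+1}$. Every point has depth $0$, and depth $j$ implies depth $j-1$. If $x$ has depth $j\ge1$, then $g_j(x)>1-\kappa/2$ and $|x^j-g_j(x)f_j(x)|<A_j/2$. Consequently,

$$|x^j-f_j(x)|<0.6A_j. \tag{5.1}$$

Count the output as a query. To answer a query $x$, the value $f_j(x)$ is needed only if $x$ has depth $j-1$. In that case, suppose first that all earlier queries of depth $j-1$ are at distance at least $\ell_j$ from $x$. Then choose $f_j(x)=\pm A_j$ so that $|x^j-f_j(x)|\ge A_j$. Otherwise choose any value in $[-A_j,A_j]$ that keeps the assigned values $\kappa$-Lipschitz. McShane's extension theorem, followed by truncation, provides such a value. It also extends each $f_j$ to $\mathbb R^n$ at the end.

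*The count.* We claim that every query $x$ of depth $j$ has at least $2^j$ distinct queries within distance $3\ell_j$. This is clear for $j=0$.

Let $j\ge1$, and consider the queries of depth $j-1$ within distance $2\ell_j$ of $x$. They include $x$. Suppose that all of them are within distance $A_j/10$ of $x$. Then the earliest one was answered by the first rule. Therefore $|x^j-f_j(x)|\ge A_j-(1+\kappa)A_j/10$, contradicting (5.1).

So some query $x'$ of depth $j-1$ satisfies $A_j/10<\|x'-x\|\le2\ell_j$. The balls of radius $3\ell_{j-1}=6\kappa A_j$ about $x$ and $x'$ are disjoint and lie within distance $3\ell_j$ of $x$. Each contains $2^{j-1}$ queries, which proves the claim.

Finally, a point with residual at most $\kappa^{4n}<\tau_{n+1}$ has depth $n$. ∎

The last result explains why Theorem 4.4 is stated without a constraint.

**Proposition 5.5** *Let $0<\theta<\pi/2$, $n\ge2$ and $X=\{x:x^1\ge0\}$. Consider the 2-Lipschitz maps that satisfy (1.2) and have a zero in $X$ of norm at most one. Every method needs at least $2^{n-1}-1$ evaluations in the worst case to find $x\in X$ with $\|F(x)\|<\frac12\cos\theta$.*

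*Proof* Write $x=(x^1,x')$. For $\|v\|\le1$ put

$$F(x)=\big(x^1+\cos\theta\,\min\{\|x'-v\|,\tfrac12\},\,0,\dots,0\big).$$

This map is 2-Lipschitz and vanishes at $(0,v)$. It satisfies (1.2), because $|\Delta x^1-\Delta F^1|\le\cos\theta\,\|\Delta x\|$.

Answer every query as if the minimum were $1/2$. By volume, fewer than $2^{n-1}$ balls of radius $1/2$ cannot cover the unit ball of $\mathbb R^{n-1}$. So if fewer than $2^{n-1}-1$ evaluations are made, some $v$ is consistent with all the answers and also makes the minimum equal to $1/2$ at the output. A feasible output then has residual at least $\frac12\cos\theta$. ∎

## 6 Conclusion

For unconstrained Lipschitz equations and deterministic methods, the secant angle has two thresholds. Complexity polynomial in the dimension and the number of digits ends at $90^\circ$. Dimension-free complexity polynomial in $1/\epsilon$ persists for every fixed bound below $180^\circ$, and a supermemory method achieves it without derivatives, line searches or stored matrices.

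The exponent is determined exactly under (1.3). Under (1.2) alone, a factor of at most $\sqrt2$ remains between the upper and lower exponents. We do not know whether nonlinear maps in that class are strictly harder than linear ones. We have not treated lower bounds for randomized methods or tested the algorithms numerically.
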